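\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{ass}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{The Best Rate of Kernel Two-Stage Least Squares\\ with Observed Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far one can improve the rate of \citet{shen} for kernel two-stage least squares in nonparametric instrumental variable regression with observed covariates. The denominator of their exponent contains a sum $\Delta_x+\Delta_o$ of two costs of ill-posedness, whereas their minimax lower bound contains only $\Delta_x$. We work in the periodic version of their model with an exact first stage, and first consider second stages of low leverage, as their analysis does. For Gaussian kernels the sum is sharp, even when an oracle picks the lengthscales and the ridge parameter from a grid of polynomial size. Over all kernels, the sum can be lowered to $\max(\Delta_x,\Delta_o)$ and no further. Hence, up to logarithms, such a second stage can be minimax optimal if and only if $d_o/s_o\le 2+1/\eta$. Here $d_o$ is the number of covariates, $s_o$ the smoothness in them, and $\eta$ the degree of ill-posedness. A further lower bound needs no leverage condition and holds for every kernel and every ridge parameter. The lower bounds use designs in which a small, rapidly varying covariate effect masks the treatment effect.
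\end{abstract}

\section{Introduction}\label{sec:intro}

An instrument $Z$ makes it possible to learn the effect of a treatment $X$ on an outcome $Y$ under hidden confounding. Often the instrument is valid only given covariates $O$, and the effect itself varies with $O$. This leads to the model
\begin{equation}\label{eq:model}
Y=f_*(X,O)+\epsilon,\qquad \E[\epsilon\mid Z,O]=0,
\end{equation}
called NPIV-O by \citet{shen}. The usual estimator is two-stage least squares (2SLS). It learns the operator $Tf=\E[f(X,O)\mid Z,O]$ and then fits $Tf$ to $Y$ with a penalty on $f$. Without covariates, kernel 2SLS attains the minimax rate \citep{meunier}.

With covariates, $T$ smooths in $X$ but leaves functions of $O$ unchanged. Let $X$ and $O$ have dimensions $d_x$ and $d_o$, let $f_*$ have smoothness $s_x$ and $s_o$ in them, and suppose that $T$ damps treatment frequencies of size $R$ by $R^{-d_x\eta}$. Throughout, we write
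\[
s=s_x,\qquad d=d_x,\qquad a=d_x\eta,\qquad \kappa=d_o/s_o,
\]
\begin{equation}\label{eq:rate}
r_n(\Delta)=n^{-\frac{s}{2s+\kappa s+\Delta}},\qquad \Delta_x=2a+d,\qquad \Delta_o=\kappa a .
\end{equation}
Up to logarithms, \citet{shen} obtain the upper bound $r_n(\Delta_x+\Delta_o)$ for their Gaussian kernel algorithm KIV-O, and the minimax lower bound $r_n(\Delta_x)$. They trace the gap to lengthscales that are tuned for the projected risk, suggest that it is fundamental, and leave it open.

The gap could come from the analysis, the tuning, the Gaussian kernel, or the least squares second stage itself. We separate these possibilities. We use the periodic version of the model and an exact first stage, and call a second stage \emph{regular} if its leverage is at most $n/\log^2n$ (Definition~\ref{def:regular}). Our contributions are the following.

\begin{enumerate}
\item \emph{The rate of KIV-O is sharp.} On an explicit trigonometric example, every regular tuning of the Gaussian kernel has error at least $r_n(\Delta_x+\Delta_o)$, up to a logarithm. This remains true if an oracle selects the tuning from a grid of polynomial size (Theorem~\ref{thm:gauss}).

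\item \emph{Another kernel turns the sum into a maximum.} A kernel whose spectrum is a hyperbolic cross attains $r_n(\Delta_x\vee\Delta_o)$, a polynomial improvement for all parameter values. When $s_o>d_o/2$, it is enough to use a Mat\'ern kernel for the covariates (Theorem~\ref{thm:upper}).

\item \emph{No regular second stage beats the maximum.} The matching lower bound assumes no product structure, translation invariance or eigenvalue decay (Theorem~\ref{thm:regular}). Thus regular kernel 2SLS can be minimax optimal exactly when $d_o/s_o\le2+1/\eta$ (Corollary~\ref{cor:main}).

\item \emph{An obstruction remains for all kernels.} If $d_o/s_o>2+2/\eta$ and $s_x>d_x/2$, then every kernel with every ridge parameter, however close to interpolation, misses $r_n(\Delta_x)$ by a power of $n$ (Theorem~\ref{thm:all}).
\end{enumerate}

Table~\ref{tab:rates} collects the exponents.

\begin{table}[h]
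\centering\small
\begin{tabular}{llll}
\toprule
Estimators & $\Delta$ & Bound proved & Example\\
\midrule
Gaussian kernels, regular & $\Delta_x+\Delta_o$ & upper and lower & $n^{-2/25}$\\
All kernels, regular & $\Delta_x\vee\Delta_o$ & upper and lower & $n^{-2/20}$\\
All kernels & $(a+\Delta_o/2)\wedge(2a+2s)$ & lower & $n^{-2/18}$\\
Kernel fit, then truncation & $\Delta_x\vee(\Delta_o-2s)$ & upper & $n^{-2/17}$\\
All estimators & $\Delta_x$ & lower & $n^{-2/17}$\\
\bottomrule
\end{tabular}
\caption{Rates $r_n(\Delta)$, up to logarithms. The example has $d_x=1$, $d_o=8$ and $s_x=s_o=\eta=2$. The upper bound in the first row and the lower bound in the last are the periodic counterparts of the results of \citet{shen}.}
\label{tab:rates}
\end{table}

\subsection{Organization of the paper}
Section~\ref{sec:setup} defines the estimators and the function class, and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:theory} states the assumptions and results. Section~\ref{sec:gap} explains where the sum and the maximum come from. The appendices contain all proofs.

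\section{Setup}\label{sec:setup}

Let $\TT=\mathbb R/\mathbb Z$. We take $X,Z\in\TT^{d}$ and $O\in\TT^{d_o}$, with $d,d_o\ge1$ and $s,s_o,\eta>0$. Put $W=(Z,O)$. We call its density $p$ the \emph{design}.

We use the torus because frequency supports are unambiguous there. On a cube, restrictions of band-limited functions are dense in $L^2$. The example of partial smoothing in \citet[Appendix A]{shen} is also periodic. We reprove both of their bounds in this setting, so nothing has to be transferred from the cube.

\medskip
\noindent\textit{Notations:} Unmarked norms and inner products of functions are those of $L^2$ with Lebesgue measure. We write $f_{jl}$ for the coefficient of $e^{2\pi i(j\cdot x+l\cdot o)}$ in $f$, and $\ip{j}=1\vee|j|$. The orthogonal projection onto a subspace or a set of frequencies $A$ is $\Pi_A$. The symbol $\lesssim$ hides constants that depend only on the model parameters, and $\lessapprox$ also hides powers of $\log n$. The sample size $n$ is always assumed large enough.

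\subsection{Algorithm}

A \emph{second stage} is a pair $(\cH,\lambda)$, where $\lambda>0$ and $\cH$ is a separable reproducing kernel Hilbert space on $\TT^{d+d_o}$ with a bounded measurable kernel. It may depend on $n$, on the model parameters and on $T$. Given i.i.d.\ observations $(w_i,y_i)_{i\le n}$, its fit is
\begin{equation}\label{eq:fit}
\hat f=\operatorname*{arg\,min}_{f\in\cH}\ \frac1n\sum_{i=1}^n\big(y_i-(Tf)(w_i)\big)^2+\lambda\|f\|_{\cH}^2 .
\end{equation}
For Gaussian kernels, this is the estimator denoted $\bar f_\lambda$ by \citet{shen}.

\begin{rem}[Stage I]\label{rem:stage1}
\citet{shen} take the first-stage sample so large that its error is negligible, and \eqref{eq:fit} is the limit of that regime. Write $(Tf)(w)=\ip{f,\phi(w)}_\cH$. Replacing $\phi$ by an estimate $\hat\phi$ moves the fit in $\cH$ by at most
\[
\frac2\lambda\Big(\frac1n\sum_i\|\hat\phi(w_i)-\phi(w_i)\|_\cH^2\Big)^{1/2}\Big(\frac1n\sum_iy_i^2\Big)^{1/2},
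\]
as shown in Appendix~\ref{app:aux}. Our bounds therefore persist when Stage I is accurate enough. We do not track the first-stage sample size that this requires.
\end{rem}

\begin{defi}[Regular second stage]\label{def:regular}
A second stage is \emph{regular} for $T$ if its leverage satisfies
\[
\Lambda:=\sup_w\ \sup_{0\ne f\in\cH}\frac{(Tf)(w)^2}{\|Tf\|^2+\lambda\|f\|_\cH^2}\le\frac n{\log^2n}.
\]
\end{defi}

This is the usual condition under which the empirical and population covariances are comparable \citep{hsu,fischer}. The embedding argument of \citet{shen} verifies it for their tuning with a power of $n$ to spare. It holds for every kernel bounded by one if $\lambda\ge n^{-1}\log^2n$. For the operator $T_0$ of our lower bounds, it also holds for every Fourier sieve of dimension at most $n/\log^2n$ with any $\lambda$, and for Gaussian kernels with $\lambda\ge n^{-C}$ and lengthscales $\gamma_x,\gamma_o\le 1$ such that $\gamma_x^d\gamma_o^{d_o}\ge n^{-1+c}$.

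A translation invariant kernel is described by its \emph{spectrum}, an even summable sequence $\mu_{jl}\ge0$, and then $\|f\|_\cH^2=\sum|f_{jl}|^2/\mu_{jl}$. The periodized Gaussian kernel has spectrum
\begin{equation}\label{eq:gauss}
\mu_{jl}=\exp\big(-\pi^2\gamma_x^2|j|^2-\pi^2\gamma_o^2|l|^2\big),
\end{equation}
up to a factor that we absorb into $\lambda$. A \emph{tensor-product sieve} has $\mu_{jl}=\one\{|j|\le J_1,\,|l|\le L_1\}$.

\subsection{Anisotropic Besov spaces}

\begin{ass}\label{ass:f}
The target $f_*$ belongs to the set $\mathfrak S$ of continuous real functions $f$ such that $\|f\|_\infty\le1$ and, for all $R\ge1$,
\[
\sum_{|j|>R}\sum_l|f_{jl}|^2\le R^{-2s},\qquad \sum_{|l|>R}\sum_j|f_{jl}|^2\le R^{-2s_o}.
\]
\end{ass}

Up to an equivalent norm, $\mathfrak S$ consists of the bounded continuous functions in a ball of the periodic space $B^{s_x,s_o}_{2,\infty}$.

\section{Related work}\label{sec:related}

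Minimax rates for NPIV go back to \citet{hall} and \citet{chenreiss}. Kernel 2SLS is due to \citet{singh}. Its strong-norm theory without covariates was developed by \citet{meunier} and extended to general link conditions by \citet{baquet}. \citet[Section 3.3]{chenchristensen} discuss sieve 2SLS with exogenous regressors under a stability condition. \citet{shen}, the closest work to ours, point out that this condition fails when $T$ is a partial identity. Theorem~\ref{thm:gauss} shows that tensor-product sieves really do lose a power of $n$ as a result. We know of no earlier lower bound specific to the second stage in NPIV-O.

The bias that we exploit is familiar from semiparametric regression. \citet{rice} showed that a partial spline must undersmooth the nuisance function to control the bias in the linear coefficient; see also \citet{speckman}. \citet{hahn} call the effect regularization-induced confounding. In NPIV-O the nuisance is part of the target, so undersmoothing it has a price, and the bias is amplified by ill-posedness. We quantify this conflict over all kernels.

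We borrow three devices. Placing the same random bumps in the design and in the regression function is standard in lower bounds for causal functionals \citep{robins,kennedy}; \citet{gao} study heterogeneous effects when the propensity score has no smoothness. Smoothing an undersmoothed kernel fit a second time is used by \citet{kim} for dose-response curves without hidden confounding. Hyperbolic index sets appear in deconvolution along one of several variables \citep{benhaddou}.

\section{Theory}\label{sec:theory}

\subsection{Partial smoothing effect of $T$}

The first assumption is the periodic form of Assumptions 4.2 and 4.3 of \citet{shen}. We take their two exponents equal, as they do when discussing the gap. Fix constants $0<c_0\le2^{-a/2}$ and $c_1\ge1$.

\begin{ass}\label{ass:T}
For all $R\ge1$ and $f\in L^2$:
\begin{enumerate}
\item[(i)] if $f_{jl}=0$ whenever $|j|>R$, then $\|Tf\|\ge c_0R^{-a}\|f\|$;
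\item[(ii)] if $f_{jl}=0$ whenever $|j|<R$, then $\|Tf\|\le c_1R^{-a}\|f\|$.
\end{enumerate}
\end{ass}

\begin{ass}\label{ass:P}
The densities of $(Z,O)$ and $(X,O)$ take values in $[1/4,4]$. The residual $\upsilon=Y-(Tf_*)(W)$ satisfies $\E[\upsilon^2\mid W]\le1$.
\end{ass}

As in \citet{shen}, the design need not be smooth. A distribution is \emph{admissible} if it satisfies \eqref{eq:model} and Assumptions~\ref{ass:f}, \ref{ass:T} and \ref{ass:P}. The risk of an estimator $\tilde f$, which is given $T$ and the sample, is
\[
\cR(\tilde f)=\sup_{P\text{ admissible}}\big(\E\|\tilde f-f_*\|^2\big)^{1/2}.
\]
By Assumption~\ref{ass:P}, the loss is equivalent to the $L^2(P_{XO})$ loss, and $\|Tf\|\le4\|f\|$.

All our lower bounds use a single first stage. Let $X=Z+V$, where $V$ is independent of $W$ and its density has Fourier coefficients
\[
\sigma_j=(1+|j|^2)^{-a/2}.
\]
This density exists, being a Gamma mixture of wrapped Gaussians. The resulting operator $T_0$ multiplies $f_{jl}$ by $\sigma_j$ and satisfies Assumption~\ref{ass:T}. The conditional density of $X$ does not depend on $o$ and has continuous derivatives of every order below $a-d$. It therefore also meets the Stage I smoothness condition of \citet{shen} when $\eta$ is large enough.

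For a design $p\in[1/4,4]$ and $f\in\mathfrak S$, let $P_{p,f}$ be the distribution with this first stage and $Y=(T_0f)(W)+\upsilon$, where $\upsilon$ is an independent standard normal variable. It is admissible with $f_*=f$, since the density of $(X,O)$ is an average of translates of $p$.

\subsection{Upper bounds}

For $J\ge2$, put $L=J^{(s+a)/s_o}$ and $\lambda=J^{-2(s+a)}$. Define a box and a hyperbolic cross containing it:
\[
B=\{(j,l):|j|\le J,\ \ip{l}^{s_o}\le J^s\},\qquad
\Gamma=\{(j,l):|j|\le J,\ \ip{j}^a\ip{l}^{s_o}\le J^{s+a}\}.
\]
We consider three spectra, each paired with a value of $\Delta$:
\begin{align*}
\text{(G)}\quad&\mu_{jl}=e^{-|j|^2/J^2-|l|^2/L^2},&&\Delta=\Delta_x+\Delta_o;\\
\text{(M)}\quad&\mu_{jl}=e^{-|j|^2/J^2}(1+|l|^2)^{-s_o},&&\Delta=\Delta_x,\quad\text{provided that }s_o>d_o/2;\\
\text{(H)}\quad&\mu_{jl}=(1+|l|^2)^{-s_o}\,\one\{(j,l)\in\Gamma\},&&\Delta=\Delta_x\vee\Delta_o.
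\end{align*}

\begin{thm}[Upper learning rates]\label{thm:upper}
In each of the three cases, let $J=n^{1/(2s+\kappa s+\Delta)}$. Then the second stage is regular for every admissible distribution, and
\[
\cR(\hat f)\lessapprox r_n(\Delta).
\]
If instead we use (H) with $\Delta=\Delta_x\vee(\Delta_o-2s)$ and $J=(n/\log^{a+5}n)^{1/(2s+\kappa s+\Delta)}$, then the truncated fit satisfies $\cR(\Pi_B\hat f)\lessapprox r_n(\Delta)$.
\end{thm}

Up to constants, case (G) is KIV-O as tuned by \citet{shen}: the lengthscales are of order $1/J$ and $1/L$, and the ridge parameter is of order $1/n$ once the kernel is normalized. Case (M) changes only the covariate kernel, to a Mat\'ern kernel of fixed lengthscale, and retunes.

\subsection{Lower bounds}

The benchmark is the periodic counterpart of Theorem 4.2 of \citet{shen}.

\begin{prop}\label{prop:minimax}
Every estimator satisfies $\cR(\tilde f)\gtrsim r_n(\Delta_x)$.
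\end{prop}

To cover data-driven tuning, fix $C_*>0$. A \emph{library} is a nonrandom set of at most $n^{C_*}$ second stages that are regular for $T_0$. We bound the smallest realized error in a library. The bounds thus apply to cross-validation, to any other selection rule, and to an oracle that knows $f_*$.

\begin{thm}[Gaussian kernels]\label{thm:gauss}
For each $n$ there is an admissible distribution with the following property. For every library of Gaussian kernels \eqref{eq:gauss} and tensor-product sieves, with probability at least $1-1/n$,
\[
\min_{\text{library}}\|\hat f-f_*\|\gtrsim r_n(\Delta_x+\Delta_o)\,(\log n)^{-d_o/4}.
\]
\end{thm}

\begin{thm}[All regular second stages]\label{thm:regular}
Suppose that $\Delta_o\ge\Delta_x$. For every library there is an admissible distribution under which, with probability at least $1-1/n$,
\[
\min_{\text{library}}\|\hat f-f_*\|\gtrsim r_n(\Delta_o).
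\]
\end{thm}

\begin{cor}[The best rate of regular kernel 2SLS]\label{cor:main}
With the infimum over all regular second stages,
\[
r_n(\Delta_x\vee\Delta_o)\lesssim\inf_{(\cH,\lambda)}\cR(\hat f)\lessapprox r_n(\Delta_x\vee\Delta_o).
\]
This is the minimax rate, up to logarithms, if and only if $d_o/s_o\le2+1/\eta$.
\end{cor}

\begin{proof}
The display combines Proposition~\ref{prop:minimax} with Theorems~\ref{thm:upper} and~\ref{thm:regular}. The stated condition is $\Delta_o\le\Delta_x$. When it holds, the rate matches Proposition~\ref{prop:minimax}. When it fails, $\Delta_x\vee(\Delta_o-2s)<\Delta_o$, so the truncated fit of Theorem~\ref{thm:upper} is polynomially faster.
\end{proof}

A second stage of high leverage can nearly interpolate the data, and its population operator no longer describes it. The last theorem covers this case too.

\begin{thm}[All second stages]\label{thm:all}
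Let $\Delta_*=(a+\Delta_o/2)\wedge(2a+2s)$. Every second stage, regular or not, satisfies
\[
\cR(\hat f)\gtrsim(n\log n)^{-s/(2s+\kappa s+\Delta_*)},
\]
with a constant that does not depend on $(\cH,\lambda)$. We have $\Delta_*>\Delta_x$ exactly when $d_o/s_o>2+2/\eta$ and $s_x>d_x/2$.
\end{thm}

\subsubsection{Proof sketch}

Take integers $J$ and $L\asymp J^{(s+a)/s_o}$, and let $u\asymp J^{-s-a}$. With $\psi(z)=\cos(2\pi Jz_1)$ and $\chi(o)=\cos(2\pi Lo_1)$, consider
\begin{equation}\label{eq:example}
p=1+\tfrac12\chi\psi,\qquad g=T_0f_*=u(\psi-4\chi).
\end{equation}
The term $u\psi$ is the image of a treatment effect of size $J^{-s}$. The covariate effect $-4u\chi$ is smaller than this treatment effect by the factor $J^{-a}$, so omitting it from the fit would cost almost nothing. But $T_0$ does not damp it, and under the design $p$ it cancels the treatment effect at low covariate frequencies:
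\begin{equation}\label{eq:mask}
pg=u\big(-4\chi+\tfrac12\chi\psi^2-\psi\cos(4\pi Lo_1)\big).
\end{equation}
Every frequency in \eqref{eq:mask} has $|l|\ge L$. The outcome enters the population normal equations only through $pg$. A second stage that does not resolve covariate frequency $L$ therefore sees almost no signal, and its error is of order $J^{-s}$.

A second stage that does resolve it pays in variance. A Gaussian kernel that resolves $\psi$ and $\chi$ also resolves most products of lower frequencies, which costs $J^{2a+d}L^{d_o}/n$. Against a general kernel we replace $\chi$ by a random function with $L^{d_o}$ degrees of freedom, and resolving it costs $L^{d_o}/n$. Equating these costs with $J^{-2s}$ gives Theorems~\ref{thm:gauss} and~\ref{thm:regular}.

For Theorem~\ref{thm:all}, we view the estimate of the coefficient of $\psi$ as a weighted sum of outcomes. To undo the masking, the weights must react to the design at scale $1/L$. In a ridge fit, adding an observation changes the other weights in proportion to the weights used to predict that observation. These prediction weights are small whenever the risk is small.

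\section{On the gap between the upper bound and the minimax lower bound}\label{sec:gap}

To approximate $f_*$ within $J^{-s}$, the frequencies in $B$ suffice. Estimating them costs the variance $J^{\kappa s+\Delta_x}/n$, which corresponds to $r_n(\Delta_x)$.

Least squares needs more. By \eqref{eq:mask}, an unfitted component of size $J^{-s-a}$ in $Tf_*$ can create an error of size $J^{-s}$ in $\hat f$. At treatment frequency $R$, the fit should thus include covariate frequencies up to $(J^{s+a}/R^a)^{1/s_o}$. This is the cross $\Gamma$. Its dyadic shell at $R$ contributes the variance
\[
\frac{R^{2a+d}\,(J^{s+a}/R^a)^\kappa}{n}=\frac{J^{\kappa s}}n\,R^{\Delta_x}\Big(\frac JR\Big)^{\Delta_o},\qquad1\le R\le J .
\]
The largest contribution comes from $R=J$ or from $R=1$, which explains the maximum. A Gaussian spectrum is essentially rectangular. To cover $\Gamma$, it must include the corner where both frequencies are largest, which explains the sum.

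The gap in \citet{shen} therefore has two parts. The passage from $\Delta_x+\Delta_o$ to $\Delta_x\vee\Delta_o$ is a matter of the shape of the spectrum, and no rule for selecting among regular tunings achieves it. The remainder arises because 2SLS reports the same function that it uses to adjust for the covariates. Truncation separates these roles and recovers $r_n(\Delta_x)$ whenever $\Delta_o\le\Delta_x+2s$.

\section{Conclusion}

Among regular second stages, the exponent of \citet{shen} is exact for Gaussian kernels, and the best exponent over all kernels has $\Delta_x\vee\Delta_o$ in place of $\Delta_x+\Delta_o$. These are worst-case statements, and the hard designs vary with $n$. They do not address uniformly smooth designs, or kernels learned from the design other than by selection from a library. For second stages that are not regular, we have not determined the exact exponent. In particular, we do not know whether one of them can be minimax optimal when $2+1/\eta<d_o/s_o\le2+2/\eta$.

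\begin{thebibliography}{99}\small
\bibitem[Baquet and Van Bever(2026)]{baquet} G.~Baquet and G.~Van Bever. Nonparametric instrumental kernel regression: the well- and misspecified setting under general link conditions. arXiv:2611.21391, 2026.
\bibitem[Benhaddou et al.(2013)]{benhaddou} R.~Benhaddou, M.~Pensky and D.~Picard. Anisotropic de-noising in functional deconvolution model with dimension-free convergence rates. \emph{Electron. J. Stat.}, 7, 2013.
\bibitem[Chen and Christensen(2018)]{chenchristensen} X.~Chen and T.~Christensen. Optimal sup-norm rates and uniform inference on nonlinear functionals of nonparametric IV regression. \emph{Quant. Econ.}, 9, 2018.
\bibitem[Chen and Reiss(2011)]{chenreiss} X.~Chen and M.~Reiss. On rate optimality for ill-posed inverse problems in econometrics. \emph{Econometric Theory}, 27, 2011.
\bibitem[Fischer and Steinwart(2020)]{fischer} S.~Fischer and I.~Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. \emph{J. Mach. Learn. Res.}, 21, 2020.
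\bibitem[Gao and Han(2020)]{gao} Z.~Gao and Y.~Han. Minimax optimal nonparametric estimation of heterogeneous treatment effects. \emph{NeurIPS}, 2020.
\bibitem[Hahn et al.(2018)]{hahn} P.~R. Hahn, C.~Carvalho, D.~Puelz and J.~He. Regularization and confounding in linear regression for treatment effect estimation. \emph{Bayesian Anal.}, 13, 2018.
\bibitem[Hall and Horowitz(2005)]{hall} P.~Hall and J.~Horowitz. Nonparametric methods for inference in the presence of instrumental variables. \emph{Ann. Statist.}, 33, 2005.
\bibitem[Hsu et al.(2014)]{hsu} D.~Hsu, S.~Kakade and T.~Zhang. Random design analysis of ridge regression. \emph{Found. Comput. Math.}, 14, 2014.
\bibitem[Kennedy et al.(2024)]{kennedy} E.~Kennedy, S.~Balakrishnan, J.~Robins and L.~Wasserman. Minimax rates for heterogeneous causal effect estimation. \emph{Ann. Statist.}, 52, 2024.
\bibitem[Kim and Wang(2026)]{kim} S.-J. Kim and K.~Wang. Estimating continuous treatment effects with two-stage kernel ridge regression. arXiv:2604.13410, 2026.
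\bibitem[Meunier et al.(2024)]{meunier} D.~Meunier, Z.~Li, T.~Christensen and A.~Gretton. Nonparametric instrumental regression via kernel methods is minimax optimal. arXiv:2411.19653, 2024.
\bibitem[Rice(1986)]{rice} J.~Rice. Convergence rates for partially splined models. \emph{Statist. Probab. Lett.}, 4, 1986.
\bibitem[Robins et al.(2009)]{robins} J.~Robins, E.~Tchetgen Tchetgen, L.~Li and A.~van der Vaart. Semiparametric minimax rates. \emph{Electron. J. Stat.}, 3, 2009.
\bibitem[Shen et al.(2025)]{shen} Z.~Shen, Z.~Chen, D.~Meunier, I.~Steinwart, A.~Gretton and Z.~Li. Nonparametric instrumental variable regression with observed covariates. arXiv:2511.19404, 2025.
\bibitem[Singh et al.(2019)]{singh} R.~Singh, M.~Sahani and A.~Gretton. Kernel instrumental variable regression. \emph{NeurIPS}, 2019.
\bibitem[Speckman(1988)]{speckman} P.~Speckman. Kernel smoothing in partial linear models. \emph{J. R. Stat. Soc. B}, 50, 1988.
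\bibitem[Tropp(2015)]{tropp} J.~Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 8, 2015.
\end{thebibliography}

\appendix

\section{The second stage in its energy norm}\label{app:energy}

In Appendices~\ref{app:energy}--\ref{app:lower}, we equip $\cH$ with the equivalent Hilbert norm
\[
\|f\|_\lambda^2=\|Tf\|^2+\lambda\|f\|_\cH^2 .
\]
Let $\xi(w)$ represent $f\mapsto(Tf)(w)$ for this norm, so that $\|\xi(w)\|_\lambda^2\le\Lambda$. Write $\xi_i=\xi(w_i)$, and define $U:\cH\to L^2$ by $Uf=Tf$. Set
\[
\Sigma=U^*U=\int\xi\otimes\xi\,dw,\qquad\Sigma_p=\int\xi\otimes\xi\;p\,dw,\qquad\hat\Sigma=\frac1n\sum_i\xi_i\otimes\xi_i .
\]
Then $0\preceq\Sigma\preceq I$ and $\Sigma/4\preceq\Sigma_p\preceq4\Sigma$. The penalty $\lambda\|f\|_\cH^2$ is the quadratic form of $I-\Sigma$, so
\begin{equation}\label{eq:normal}
\hat f=M^{-1}\,\frac1n\sum_iy_i\xi_i,\qquad M=\hat\Sigma+I-\Sigma\succeq\hat\Sigma .
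\end{equation}

An event has \emph{overwhelming probability} if it fails with probability at most $e^{-c\log^2n}$ for $n\ge n_0$. Here $c>0$ and $n_0$ must not depend on the second stage or on the admissible distribution.

\begin{lem}\label{lem:conc}
Fix $\delta\in(0,1/8]$. For a regular second stage, the event $\Omega_\delta=\{\|\hat\Sigma-\Sigma_p\|_{\rm op}\le\delta\}$ has overwhelming probability. On it,
\[
\tfrac18I\preceq M\preceq5I,\qquad\hat\Sigma\succeq\tfrac14\Sigma-\delta I .
\]
\end{lem}

\begin{proof}
We use Theorem 7.7.1 of \citet{tropp}. Let $A_i$ be independent centered Hermitian matrices with $\lambda_{\max}(A_i)\le b$ and $\sum\E A_i^2\preceq V$, and let $v=\|V\|_{\rm op}$. For $\delta\ge\sqrt v+b/3$, it gives
\[
\Prob\Big(\lambda_{\max}\big(\textstyle\sum_iA_i\big)\ge\delta\Big)\le\frac{4\operatorname{tr}V}{v}\exp\Big(-\frac{\delta^2}{2v+2b\delta/3}\Big).
\]
Take $A_i=\pm(\xi_i\otimes\xi_i-\Sigma_p)/n$, $b=\log^{-2}n$ and $V=b(\Sigma_p+e\otimes e)$ for a unit vector $e$. Then $b\le v\le5b$ and $\operatorname{tr}V/v\le\Lambda+1\le n$. The resulting bound does not involve the dimension, so it extends to separable spaces through finite-rank projections. The operator inequalities follow from $\Sigma/4\preceq\Sigma_p\preceq4\Sigma$ and $\Sigma\preceq I$.
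\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $J'=J\sqrt{\log(1/\lambda)}$. All three spectra satisfy
\begin{equation}\label{eq:spec}
\mu_{jl}\le1,\qquad\mu_{jl}\le\lambda\ \text{ for }|j|>J',\qquad\mu_{jl}\gtrsim\ip{l}^{-2s_o}\ \text{ on }\Gamma .
\end{equation}

\emph{Step 1: approximation.} Let $f_0=\Pi_\Gamma f_*$ and $r=f_*-f_0$. Since $B\subset\Gamma$,
\begin{equation}\label{eq:approx1}
\|r\|^2\le\|f_*-\Pi_Bf_*\|^2\le2J^{-2s}.
\end{equation}
Split $r$ into its part with $|j|>J$ and its parts with $R\le\ip j<2R$ and $|j|\le J$, for dyadic $R\in[1,J]$. The first part has norm at most $J^{-s}$, and $T$ contracts it by $O(J^{-a})$. The part indexed by $R$ contains only frequencies with $|l|^{s_o}>J^{s+a}(2R\wedge J)^{-a}$, so its norm is at most $(2R)^aJ^{-s-a}$. The operator $T$ contracts it by $O(R^{-a})$, by Assumption~\ref{ass:T}(ii) if $R\ge2$ and by boundedness if $R=1$. Hence $\|Tr\|\lesssim\sqrt\lambda\log n$.

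Next, $\|f_0\|_\cH^2\lesssim\sum_{|l|\le L}\sum_j\ip l^{2s_o}|(f_*)_{jl}|^2$ by \eqref{eq:spec}, and each dyadic shell in $l$ contributes $O(1)$. Therefore
\begin{equation}\label{eq:approx2}
\|Tr\|^2+\lambda\|f_0\|_\cH^2\lesssim\lambda\log^2n .
\end{equation}

\emph{Step 2: leverage.} Write $f\in\cH$ as $f'+f''$, where $f''$ is the part with $|j|>J'$. By \eqref{eq:spec}, $\|f''\|\le\|f\|_\lambda$. Assumption~\ref{ass:T}(i) gives $\|f'\|\lesssim J'^a(\|Tf\|+\|Tf''\|)$. Thus
\begin{equation}\label{eq:inverse}
\|f\|\lesssim J'^a\|f\|_\lambda .
\end{equation}
Put $q_{jl}=J'^{2a}\wedge(\mu_{jl}/\lambda)$ and $Q=\sum q_{jl}$. Combining \eqref{eq:inverse} with the penalty gives
\begin{equation}\label{eq:coef}
\sum_{j,l}|f_{jl}|^2/q_{jl}\lesssim\|f\|_\lambda^2 .
\end{equation}
By Cauchy--Schwarz, $\|Tf\|_\infty^2\le\|f\|_\infty^2\lesssim Q\|f\|_\lambda^2$. Hence $\Lambda\lesssim Q$.

\emph{Step 3: the size of $Q$.} In case (G), there are $\lessapprox J^dL^{d_o}$ frequencies with $\mu_{jl}\ge\lambda^2$. The others have $q_{jl}\le\sqrt{\mu_{jl}}$, and these terms sum to $O(J^dL^{d_o})$. So $Q\lessapprox J^{2a+d}L^{d_o}=J^{\kappa s+\Delta_x+\Delta_o}$.

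In case (M), since $2s_o>d_o$, each $j$ contributes at most
\[
\sum_lJ'^{2a}\wedge\big(J^{2s+2a}\ip l^{-2s_o}\big)\lessapprox J^{2a+\kappa s}.
\]
For $|j|>\sqrt2J'$ we have $q_{jl}\le e^{-|j|^2/(2J^2)}\ip l^{-2s_o}$, and these terms sum to $O(J^d)$. So $Q\lessapprox J^{\kappa s+\Delta_x}$.

In case (H), the box contributes at most $J'^{2a}|B|\lesssim J^{\kappa s+\Delta_x}\log^an$. Group the remaining frequencies according to $\ip l^{s_o}\asymp J^{s+a}R^{-a}$, for dyadic $R\in[1,J]$. Such a group has $O((J^{s+a}R^{-a})^\kappa)$ values of $l$ and $O(R^d)$ values of $j$, and on it $q_{jl}\lesssim R^{2a}$. It contributes $O(J^{\kappa s+\Delta_o}R^{\Delta_x-\Delta_o})$. So $Q\lesssim J^{\kappa s+(\Delta_x\vee\Delta_o)}\log^{a+1}n$.

For the first three choices of $J$, these bounds give $Q\lessapprox nJ^{-2s}$. For the last choice, they give $Q\lesssim n/\log^4n$. In all cases the second stage is regular.

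\emph{Step 4: risk.} Write $\hat f=\hat f^0+\hat f^1$, where $\hat f^0$ is the fit to the outcomes $(Tf_*)(w_i)$ and $\hat f^1$ is the fit to the residuals $\upsilon_i$. The noiseless criterion at $f_0$ equals
\[
D_0=\frac1n\sum_i(Tr)(w_i)^2+\lambda\|f_0\|_\cH^2,
\]
and its value at $\hat f^0$ is no larger. The triangle inequality gives $\ip{\hat f^0-f_0,M(\hat f^0-f_0)}_\lambda\le4D_0$. With $\Omega=\Omega_{1/8}$, Lemma~\ref{lem:conc}, \eqref{eq:approx2} and \eqref{eq:inverse} yield
\[
\E\,\one_\Omega\|\hat f^0-f_0\|^2\lesssim J'^{2a}\lambda\log^2n\lessapprox J^{-2s}.
\]
Given the $w_i$, on $\Omega$, the vector $\hat f^1$ is centered with covariance at most $M^{-1}\hat\Sigma M^{-1}/n\preceq8I/n$. By \eqref{eq:coef}, $\E\,\one_\Omega|\hat f^1_{jl}|^2\lesssim q_{jl}/n$.

Off $\Omega$, use $\|\hat f\|^2\le\|\hat f\|_\cH^2\le(n\lambda)^{-1}\sum y_i^2$. The conditional mean of the right side is at most $2/\lambda$, so $\Omega^c$ contributes less than any power of $n$. Together with \eqref{eq:approx1} and $\Pi_Bf_0=\Pi_Bf_*$, we obtain
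\[
\E\|\hat f-f_*\|^2\lessapprox J^{-2s}+\frac Qn,\qquad
\E\|\Pi_B\hat f-f_*\|^2\lessapprox J^{-2s}+\frac{J^{\kappa s+\Delta_x}}n .
\]
The stated choices of $J$ complete the proof.\qed

\section{Proofs of Theorems~\ref{thm:gauss} and~\ref{thm:regular}}\label{app:lower}

From now on $T=T_0$, so $\|Tf\|\le\|f\|$. The operator $S=UU^*$ on $L^2$ is compact, satisfies $0\preceq S\preceq I$, and does not depend on the design or the target. For a translation invariant kernel, it is the Fourier multiplier
\[
S_{jl}=\frac{\sigma_j^2\mu_{jl}}{\sigma_j^2\mu_{jl}+\lambda},\qquad\text{and}\qquad\Lambda=\sum_{j,l}S_{jl}.
\]

\subsection{Variance and masking}

\begin{lem}\label{lem:two}
Fix $\tau\in(0,1)$. Consider a regular second stage under $P_{p,f}$, and let $g=Tf$.
\begin{enumerate}
\item[(a)] Let $\cV\subset L^2$ be a subspace of finite dimension $m\ge\log^2n$ on which $\ip{\varphi,S\varphi}\ge\tau\|\varphi\|^2$. With overwhelming probability, $\|\Pi_\cV T(\hat f-f)\|^2\ge c_\tau m/n$, where $c_\tau>0$ depends only on $\tau$.
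\item[(b)] Let $\|\varphi\|\le1$. With overwhelming probability,
\[
|\ip{T\hat f,\varphi}|\le8\,\|S^{1/2}\varphi\|\,\|S^{1/2}(pg)\|+\tau\|g\|_\infty+n^{-1/2}\log n .
\]
\end{enumerate}
\end{lem}

\begin{proof}
Work on $\Omega_\delta$ with $\delta=\tau^2/12800$. For $\|\varphi\|\le1$, put $x=M^{-1}U^*\varphi$. Then $\|x\|_\lambda\le8\|S^{1/2}\varphi\|\le8$. By \eqref{eq:normal},
\[
\ip{T\hat f,\varphi}=\Big\langle x,\frac1n\sum_iy_i\xi_i\Big\rangle_\lambda .
\]
Given the $w_i$, this is Gaussian with variance $\ip{x,\hat\Sigma x}_\lambda/n$.

(a) For a unit vector $\varphi\in\cV$, the bound $M\preceq5I$ gives
\[
\tau/5\le\ip{U^*\varphi,x}_\lambda=\ip{\varphi,Ux}\le\ip{x,\Sigma x}_\lambda^{1/2}.
\]
Hence $\ip{x,\hat\Sigma x}_\lambda\ge\tau^2/100-64\delta=\tau^2/200=:\rho$. Conditionally, $\Pi_\cV T\hat f$ is thus Gaussian with covariance at least $\rho I/n$, and its density is at most $(2\pi\rho/n)^{-m/2}$. A ball of squared radius $c_\tau m/n$ has volume at most $(2\pi ec_\tau/n)^{m/2}$. For $c_\tau=e^{-3}\rho$, its probability is at most $e^{-m}$.

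(b) The noise part has conditional variance at most $8/n$, so it is below $n^{-1/2}\log n$ with overwhelming probability. The vector $\frac1n\sum g(w_i)\xi_i$ has mean $U^*(pg)$, whose norm is $\|S^{1/2}(pg)\|$. Its distance from the mean has expectation at most $\|g\|_\infty\sqrt{\Lambda/n}\le\|g\|_\infty/\log n$. Changing one $w_i$ changes this distance by at most $2\|g\|_\infty\sqrt\Lambda/n$. By McDiarmid's inequality, the distance is at most $\tau\|g\|_\infty/8$ with overwhelming probability.
\end{proof}

In the rest of the paper, $J$ is an integer, $\sigma_J=(1+J^2)^{-a/2}$, and
\begin{equation}\label{eq:scales}
L=\lceil J^{(s+a)/s_o}\rceil,\qquad N=L^{d_o}\asymp J^{\kappa s+\Delta_o},\qquad u=c_uJ^{-s-a},\qquad\psi(z)=\cos(2\pi Jz_1).
\end{equation}
Here $c_u>0$ is a small constant. Since $|\ip{Tf,\psi}|\le J^{-a}\|f\|$ for every $f$,
\begin{equation}\label{eq:miss}
\ip{Tf_*,\psi}=u/2\quad\text{and}\quad|\ip{T\hat f,\psi}|\le u/4\qquad\Longrightarrow\qquad\|\hat f-f_*\|\ge c_uJ^{-s}/4 .
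\end{equation}
In both proofs below, $J=\lceil n^{1/(2s+\kappa s+\Delta)}\rceil$ for some $\Delta\ge\Delta_x>2a$. Consequently $n^{-1/2}\log n=o(u)$.

\subsection{Proof of Theorem~\ref{thm:gauss}}

Take $\Delta=\Delta_x+\Delta_o$, the design in \eqref{eq:example}, and
\[
f_*(x,o)=u\big(\sigma_J^{-1}\psi(x)-4\chi(o)\big).
\]
The two terms have amplitudes $O(c_uJ^{-s})$ and $O(c_uL^{-s_o})$, so $f_*\in\mathfrak S$ for small $c_u$. Also $Tf_*=g$ and $\ip{g,\psi}=u/2$. By a union bound, it suffices to prove the claim with overwhelming probability for each member of the library. Let $e_1$ denote the first coordinate vector, and fix $\tau>0$ with $48\sqrt\tau+5\tau<1/4$.

\emph{Case 1: $S_{Je_1,0}\le\tau$ or $S_{0,Le_1}\le\tau$.} We have $\|pg\|\le6u$ and $\|g\|_\infty\le5u$. Under the first alternative, $\|S^{1/2}\psi\|\le\sqrt\tau$. Under the second, $S_{jl}\le\tau$ whenever $|l|\ge L$, so \eqref{eq:mask} gives $\|S^{1/2}(pg)\|\le6\sqrt\tau u$. Either way, Lemma~\ref{lem:two}(b) gives $|\ip{T\hat f,\psi}|\le u/4$, and \eqref{eq:miss} applies.

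\emph{Case 2: both multipliers exceed $\tau$.} We claim that $S_{jl}$ is bounded below by a positive constant on
\[
A=\{(j,l):J/4\le|j|\le J/2,\ |l|\le L/\sqrt{\log n}\}.
\]
For a tensor-product sieve, $J_1\ge J$ and $L_1\ge L$, so $S_{jl}\ge S_{Je_1,0}$ on $A$. For a Gaussian kernel, write $\mu_{jl}=e^{-\alpha|j|^2-\beta|l|^2}$ and $H=\log(\sigma_J^2/(\tau\lambda))$. The two hypotheses imply
\[
0\le\alpha J^2\le H,\qquad\beta L^2\le H+\log\sigma_J^{-2}\le H+C\log n .
\]
On $A$, therefore, $\alpha|j|^2+\beta|l|^2\le H/4+H/\log n+C\le H+C$. It follows that $\sigma_j^2\mu_{jl}\ge e^{-C}\tau\lambda$, which proves the claim.

Apply Lemma~\ref{lem:two}(a) to the real trigonometric polynomials with frequencies in $A$. Since $\sigma_j\lesssim J^{-a}$ there,
\[
\|\hat f-f_*\|^2\gtrsim\frac{J^{2a}|A|}n\asymp\frac{J^{\kappa s+\Delta_x+\Delta_o}}{n(\log n)^{d_o/2}}\asymp J^{-2s}(\log n)^{-d_o/2}.
\]
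This completes the proof.\qed

\subsection{A random masking family}\label{app:family}

Choose $b\in C_c^\infty((-1,1)^{d_o})$ with $\sum_{k\in\mathbb Z^{d_o}}b(o-k)^2=1$. For $k\in\{0,\dots,L-1\}^{d_o}$, let $b_k$ be the periodization of $b(Lo-k)$. It is supported in an open cube $I_k$ of volume $2^{d_o}/N$, and each point lies in at most $2^{d_o}$ of these cubes. Write $o\sim o'$ if $o$ and $o'$ share a cube.

Let the $t_k$ be independent and uniform on $[-1,1]$, and set $\chi_t=2^{-d_o}\sum_kt_kb_k$. At every point, $|\chi_t|\le1$, $\E_t\chi_t=0$ and $\E_t\chi_t^2=\vartheta:=4^{-d_o}/3$. Define
\[
p_t=1+\tfrac12\chi_t\psi,\qquad f_t(x,o)=u\big(\sigma_J^{-1}\psi(x)-2\vartheta^{-1}\chi_t(o)\big).
\]
The design $p_t$ takes values in $[1/2,3/2]$, and its $O$-marginal is uniform. Moreover $\ip{Tf_t,\psi}=u/2$.

For small $c_u$, every function
\begin{equation}\label{eq:modulated}
f_{t,l}(x,o)=f_t(x,o)\cos(2\pi l\cdot o),\qquad|l|^{s_o}\le J^s,
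\end{equation}
belongs to $\mathfrak S$; this includes $f_t=f_{t,0}$. Indeed, the first term has amplitude $O(c_uJ^{-s})$, treatment frequency $J$ and covariate frequency $|l|$. The second term is constant in $x$, and its derivatives of order $m=\lceil s_o\rceil$ are $O(uL^m)$. Its Fourier tail beyond $R$ thus has norm $\lesssim u\,(1\wedge(L/R)^m)\le u(L/R)^{s_o}\lesssim c_uR^{-s_o}$.

The counterpart of \eqref{eq:mask} is
\[
h_t:=\frac{p_t\,Tf_t}u=\Big(1-\frac{\chi_t^2}\vartheta\Big)\psi+\Big(\frac{\psi^2}2-\frac2\vartheta\Big)\chi_t .
\]
For every $w=(z,o)$,
\begin{equation}\label{eq:h}
|h_t(w)|\lesssim1,\qquad\E_th_t(w)=0,\qquad h_t(w)\text{ depends only on }\{t_k:o\in I_k\}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:regular}}

Take $\Delta=\Delta_o$, so that $N/n\asymp J^{-2s}$. Draw $t$, and then draw the sample from $P_{p_t,f_t}$. Fix a member of the library and a small constant $\tau$. Let $\cV$ be spanned by the eigenfunctions of $S$ with eigenvalue above $\tau$.

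If $\dim\cV\ge\tau N$, then for every $t$, Lemma~\ref{lem:two}(a) gives $\|\hat f-f_t\|^2\gtrsim N/n$ with overwhelming probability.

Suppose that $\dim\cV<\tau N$. By \eqref{eq:h}, $\E_t[h_t(w)h_t(w')]$ is bounded and vanishes unless $o\sim o'$. The Schur test gives $\E_t\ip{h_t,\varphi}^2\lesssim1/N$ for every unit vector $\varphi$. Therefore
\[
\E_t\|S^{1/2}h_t\|^2\le\tau\,\E_t\|h_t\|^2+\E_t\|\Pi_\cV h_t\|^2\le C\tau,
\]
where $C$ does not depend on $\tau$. Because the cubes have bounded overlap, $\|h_t-h_{t'}\|\lesssim|t-t'|/\sqrt N$. Each $t_k$ is a $1$-Lipschitz function of a standard normal variable. Gaussian concentration thus gives $\|S^{1/2}h_t\|\le2\sqrt{C\tau}$, except with probability $e^{-c\tau N}$. For such $t$, Lemma~\ref{lem:two}(b) gives
\[
|\ip{T\hat f,\psi}|\le\big(16\sqrt{C\tau}+(1+2/\vartheta)\tau+o(1)\big)u\le u/4
\]
with overwhelming probability, provided that $\tau$ was chosen small enough. Now \eqref{eq:miss} applies.

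In both cases, $\|\hat f-f_t\|\gtrsim J^{-s}$ with overwhelming probability over $t$ and the sample. By a union bound, this holds for the whole library with probability at least $1-1/n$. The same is then true for some fixed $t$.\qed

\section{Proof of Theorem~\ref{thm:all}}\label{app:all}

Let $J=\lceil(n\log n)^{1/(2s+\kappa s+\Delta_*)}\rceil$. We use the scales \eqref{eq:scales} and the family of Appendix~\ref{app:family}. Put $\varepsilon=\cR(\hat f)$, and suppose that $\varepsilon\le c'J^{-s}$ with $c'\le c_u/8$. We derive a contradiction when $c'$ is a small enough constant. Below, $\E_p$ averages over $w_1,\dots,w_n$ drawn from $p$, and $\E=\E_t\E_{p_t}$.

\emph{Step 1: the weights.} We use the original inner product of $\cH$, with $(Tf)(w)=\ip{f,\phi(w)}_\cH$ and $\phi_i=\phi(w_i)$. Set
\[
A=n\lambda I+\sum_{i\le n}\phi_i\otimes\phi_i,\qquad A_-=A-\phi_n\otimes\phi_n,\qquad F_i=TA^{-1}\phi_i,\qquad F_i^-=TA_-^{-1}\phi_i .
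\]
Then $T\hat f=\sum_iy_iF_i$. For $i<n$, the function $F_i^-$ depends only on $D=(w_1,\dots,w_{n-1})$. The identity $A^{-1}=A_-^{-1}-A^{-1}(\phi_n\otimes\phi_n)A_-^{-1}$ gives
\begin{equation}\label{eq:loo}
F_i=F_i^--G_iF_n,\qquad G_i:=F_i^-(w_n),\qquad i<n .
\end{equation}
All these quantities are bounded, because the kernel is bounded and $\lambda>0$.

Let $v=\sum_{i\le n}\|F_i\|^2$. The risk bound at $f_*=0$ gives
\begin{equation}\label{eq:v}
\E_pv\le\varepsilon^2\qquad\text{for every design }p\in[1/4,4].
\end{equation}
For $l$ with positive entries and $|l|^{s_o}\le J^s$, let $\psi_l(w)=\psi(z)\cos(2\pi l\cdot o)$. There are $\asymp J^{\kappa s}$ such $l$, and Bessel's inequality gives $\sum_l\ip{Tf,\psi_l}^2\le J^{-2a}\|f\|^2$. Apply this to $\hat f$ under $P_{p_t,0}$ and average over $t$. We find one $l$, not depending on $t$, for which the weights $\omega_i=\ip{F_i,\psi_l}$ satisfy
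\begin{equation}\label{eq:omega}
\E\omega_1^2=\E\omega_n^2\lesssim J^{-2a-\kappa s}\varepsilon^2/n .
\end{equation}

\emph{Step 2: the prediction weights are small.} Fix $t$. Let $|G|^2=\sum_{i<n}G_i^2$ and $v^-=\sum_{i<n}\|F_i^-\|^2$, so that $\E_{p_t}[|G|^2\mid D]\le2v^-$. The event
\[
\cG=\big\{\E_{p_t}[\|F_n\|^2\mid D]\le1/8\big\}
\]
depends symmetrically on the entries of $D$. By exchangeability, \eqref{eq:v} and Markov's inequality, $\Prob(\cG^c)\le8\varepsilon^2/n$.

From \eqref{eq:loo}, $\sqrt{v^-}\le\sqrt v+\|F_n\|\,|G|$. Take conditional expectations and apply Cauchy--Schwarz. On $\cG$, this gives $\sqrt{v^-}\le\E_{p_t}[v\mid D]^{1/2}+\sqrt{v^-}/2$. Hence
\begin{equation}\label{eq:G}
\one_\cG\,\E_{p_t}[|G|^2\mid D]\le8\,\E_{p_t}[v\mid D].
\end{equation}

Let $\nu_k$ count the $i\le n$ with $o_i\in I_k$, and let $\nu$ be the largest number of $o_1,\dots,o_{n-1}$ in one cube. With $\pi_0=2^{d_o}/N$, the tilted design $p'=p_t(1+\one_{I_k})/(1+\pi_0)$ takes values in $[1/4,4]$. By \eqref{eq:v},
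\[
\E_{p_t}[2^{\nu_k}v]=(1+\pi_0)^n\,\E_{p'}v\le e^{n\pi_0}\varepsilon^2 .
\]
Summing over $k$ gives $\E_{p_t}[2^\nu v]\le2^{m_0}\varepsilon^2$, where $m_0=\log_2(Ne^{n\pi_0})$. Since $\nu\le m_0+2^{\nu-m_0}$, we get $\E_{p_t}[\nu v]\le(m_0+1)\varepsilon^2$. As $\nu$ is a function of $D$, \eqref{eq:G} yields
\begin{equation}\label{eq:nuG}
\E\big[\one_\cG\,\nu\,|G|^2\big]\lesssim(n/N+\log n)\,\varepsilon^2 .
\end{equation}

\emph{Step 3: accuracy forces the weights to react to the design.} Under $P_{p_t,f_{t,l}}$, with $f_{t,l}$ from \eqref{eq:modulated}, we have $\ip{Tf_{t,l},\psi_l}=u/4$. The mean of $\ip{T\hat f,\psi_l}$ differs from this by at most $J^{-a}\varepsilon\le u/8$. That mean equals
\[
nu\int h_t(w)\cos(2\pi l\cdot o)\,\bar\omega_t(w)\,dw,\qquad\bar\omega_t(w):=\E_{p_t}[\omega_1\mid w_1=w].
\]
Averaging over $t$ gives
\begin{equation}\label{eq:react}
\frac18\le n\int\big|\E_t[h_t(w)\bar\omega_t(w)]\big|\,dw .
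\end{equation}

For fixed $w$, the function $t\mapsto\bar\omega_t(w)$ is a polynomial. By \eqref{eq:h}, subtracting from it its average over $\{t_k:o\in I_k\}$ does not change the expectation in \eqref{eq:react}. A smooth function $q$ of a uniform variable on $[-1,1]$ satisfies $\E|q-\E q|\le\E|q'|$. Applying this to one coordinate at a time, we obtain
\begin{equation}\label{eq:poincare}
\big|\E_t[h_t(w)\bar\omega_t(w)]\big|\lesssim\sum_{k:\,o\in I_k}\E_t\big|\partial_{t_k}\bar\omega_t(w)\big| .
\end{equation}

The score $\zeta_k=\partial_{t_k}\log p_t$ has mean zero under $p_t$ and satisfies $|\zeta_k|\le\one_{I_k}$. Let $\omega_1^-=\ip{F_1^-,\psi_l}$. The weight $\omega_1$ is symmetric in $w_2,\dots,w_n$, and $\one_\cG\omega_1^-$ does not depend on $w_n$. Therefore
\[
\partial_{t_k}\bar\omega_t(w)=(n-1)\,\E_{p_t}\big[(\omega_1-\one_\cG\omega_1^-)\,\zeta_k(w_n)\,\big|\,w_1=w\big].
\]
By \eqref{eq:loo}, $\omega_1-\one_\cG\omega_1^-=-\one_\cG G_1\omega_n+\one_{\cG^c}\omega_1$. Insert this in \eqref{eq:poincare} and \eqref{eq:react}. Using $p_t\ge1/2$ and the bounded overlap of the cubes, we get
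\begin{equation}\label{eq:key}
1\lesssim n^2\,\E\big[\one\{o_1\sim o_n\}\one_\cG|G_1\omega_n|\big]+n^2\,\E\big[\one\{o_1\sim o_n\}\one_{\cG^c}|\omega_1|\big].
\end{equation}

\emph{Step 4: conclusion.} At most $2^{d_o}\nu$ indices $i<n$ satisfy $o_i\sim o_n$. By symmetry and Cauchy--Schwarz, the first term of \eqref{eq:key} equals
\[
\frac{n^2}{n-1}\,\E\Big[\one_\cG|\omega_n|\sum_{i<n:\,o_i\sim o_n}|G_i|\Big]\lesssim n\,(\E\omega_n^2)^{1/2}\big(\E[\one_\cG\nu|G|^2]\big)^{1/2}.
\]
Given $t$, the point $w_n$ is independent of $D$, so $\Prob(\cG^c,\,o_1\sim o_n)\lesssim\varepsilon^2/(nN)$. The second term of \eqref{eq:key} is therefore $\lesssim n(\E\omega_1^2)^{1/2}\varepsilon\sqrt{n/N}$. Squaring, and using \eqref{eq:omega} and \eqref{eq:nuG}, gives
\begin{align*}
1&\lesssim\varepsilon^4J^{-2a-\kappa s}\,n\Big(\frac nN+\log n\Big)\\
&\lesssim c'^4\Big(n^2J^{-2(2s+\kappa s+a+\Delta_o/2)}+n\log n\;J^{-(2s+\kappa s+2a+2s)}\Big).
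\end{align*}
By the choice of $J$, both terms in the last bracket are at most one. The implied constants do not depend on $c'$ or on the second stage, so this is impossible for small $c'$.\qed

\section{Auxiliary results}\label{app:aux}

\begin{proof}[Proof of Proposition~\ref{prop:minimax}]
Use the uniform design and $J=\lceil n^{1/(2s+\kappa s+\Delta_x)}\rceil$. The set $B'=\{(j,l)\in B:j_1\ge J/2\}$ has $m\asymp J^{d+\kappa s}$ elements. For $\theta\in\{\pm1\}^{B'}$ and a small constant $c$, put
\[
f_\theta=cJ^{-s}m^{-1/2}\sum_{(j,l)\in B'}\theta_{jl}\sqrt2\cos\big(2\pi(j\cdot x+l\cdot o)\big).
\]
These functions satisfy both tail conditions in Assumption~\ref{ass:f}. If two sign vectors differ in one entry, the Kullback--Leibler divergence between the samples is $O(nc^2J^{-2s-2a}/m)=O(c^2)$. By Assouad's lemma, the mean squared error of any estimator, averaged over uniform $\theta$, is $\gtrsim J^{-2s}$.

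Hoeffding's inequality on a grid of polynomial size shows that $\|f_\theta\|_\infty>1$ with probability at most $n^{O(1)}e^{-c''J^{2s}}$, for some $c''>0$. Clip the estimator to $[-1,1]$. This does not increase its loss on $\mathfrak S$, and it bounds the squared loss by $4$ for every $\theta$. The sign vectors with $f_\theta\notin\mathfrak S$ thus contribute $o(J^{-2s})$ to the average.
\end{proof}

\begin{proof}[Proof of the bound in Remark~\ref{rem:stage1}]
Let $\Phi f=n^{-1/2}(\ip{f,\phi(w_i)}_\cH)_{i\le n}$ and $F=(\Phi^*\Phi+\lambda)^{-1}\Phi^*$, so that $\hat f=Fy/\sqrt n$. Define $\hat\Phi$ and $\hat F$ in the same way from $\hat\phi$, and let $E=\hat\Phi-\Phi$. Since $\lambda F=\Phi^*(I-\Phi F)$,
\[
\hat F-F=(\hat\Phi^*\hat\Phi+\lambda)^{-1}E^*(I-\Phi F)-\hat FEF .
\]
We have $\|I-\Phi F\|_{\rm op}\le1$ and $\|F\|_{\rm op},\|\hat F\|_{\rm op}\le1/(2\sqrt\lambda)$. Hence $\|\hat F-F\|_{\rm op}\le2\|E\|_{\rm op}/\lambda$. Bounding $\|E\|_{\rm op}$ by the Hilbert--Schmidt norm gives the claim.
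\end{proof}

\end{document}
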